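# Few Passes Suffice: A Smoothed Analysis of the Cascade SVM with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cascade SVM solves small subproblems and feeds their solutions back to the training data until the global optimum is found. General bounds on the number of passes in such schemes grow at least linearly with the dimension, and this is unavoidable for the basic feedback loop. We show that noise removes this growth, provided that the feedback set keeps every vector it has received. We consider a linear SVM without bias term, on independent examples with arbitrary label distributions. Each input has exponential tails of scale $R$ in every direction and is perturbed by Gaussian noise of deviation $\sigma$ per coordinate. With high probability the exact optimum is reached in $\tilde O(1+R/\sigma)$ passes, where the sample size, the dimension $d$ and the penalty enter only through logarithms. One architecture achieves this with subproblems of size $\tilde O((1+R/\sigma)(s+d))$, where $s$ is the number of support vectors. The same pass bound holds for constraint generation on bounded linear programs with perturbed constraints and objective. There we show that it is tight up to logarithms whenever $d\ge R/\sigma$.

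## 1 Introduction

The solution of a Support Vector Machine [1] depends only on its support vectors. Chunking [2] exploits this by training on a subset, looking for vectors that violate the margin, and training again. The Cascade SVM of Graf et al. [3] distributes the process over many machines. Its authors prove that it terminates and observe 2 to 5 passes in their experiments, but they give no bound on the number of passes. The same question arises whenever a linear program is solved by adding violated constraints in rounds.

One line of work gives worst-case bounds. Clarkson [4] showed that a loop that retains all violators needs $O(d)$ rounds for a linear program with $n$ constraints in dimension $d$. His reweighting method solves $O(d\log n)$ subproblems of size $O(d^2)$ in expectation. These methods have been carried over to SVMs [5] and to distributed and streaming computation [6]. Other methods avoid the dimension but only reach an accuracy $\varepsilon$, in a number of iterations polynomial in $1/\varepsilon$ [7]. A recent one uses $\tilde O(\varepsilon^{-2/3})$ matrix-vector products for the hard margin [8].

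Smoothed analysis [9] studies arbitrary inputs after a small random perturbation. It gives polynomial bounds for the perceptron [10], controls the condition number that governs interior point methods [11], and gives $\tilde O(\sigma^{-1/2}d^{11/4})$ pivots for a simplex method [12]. All of the resulting iteration counts grow polynomially with the size of the problem.

We prove that a Cascade with memory reaches the exact optimum of a smoothed linear SVM in a number of passes that is linear in the signal-to-noise ratio and polylogarithmic in the size of the problem. To our knowledge this is the first such bound for exact SVM training or linear programming by constraint generation. It needs no separability, no model for the labels, and no relation between $n$ and $d$. It does not cover the original Cascade, which discards old support vectors, or nonlinear kernels with noise added only in input space.

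## 2 The Cascade with memory

We study three architectures. Each maintains a feedback set from which nothing is ever removed.

**I. Direct feedback.** The first set $S_1$ is chosen independently of the data. In pass $t$ an SVM is trained on $S_t$, and every machine tests its share of the data against the result. All violators are added to form $S_{t+1}$. The process stops when there is no violator outside $S_t$.

**II. Thinned feedback.** This is architecture I, except that a vector has to win a random trial to be admitted. Trial number $c$ succeeds with probability $\min(1,2^c/n)$. Every vector takes trial 0 at the start, and takes trial $c$ when it is found to be an outside violator for the $c$-th time.

**III. SVM filters.** The feedback set $P_1$ is empty. In pass $t$ each vector is assigned independently to one of $m\le n$ machines, uniformly at random. Machine $j$ receives a set $D_{t,j}$ and trains on $P_t\cup D_{t,j}$. The support vectors of all machines are added to form $P_{t+1}$. The process stops when $P_{t+1}=P_t$.

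Architecture I is Clarkson's loop [4]. Architecture II adapts his doubling of weights, with independent sampling as in [13]. Both work with any placement of the data on the machines. Architecture III is a flat version of the Cascade [3], with memory and reshuffling.

### 2.1 Notation (2-class, smoothed data)

Let $\Omega=\{1,\dots,n\}$, $n\ge2$, index examples $x_i\in\mathbb R^d$, $y_i=\pm1$. For $S\subset\Omega$ and $C>0$ define

$$\ell_i(w)=y_i\langle x_i,w\rangle-1,\qquad f_S(w)=\tfrac12\|w\|^2+C\sum_{i\in S}(-\ell_i(w))_+ .\tag{1}$$

Write $w(S)$ for the minimizer and $W(S)$ for the minimum, which is nondecreasing in $S$. Vector $i$ *violates* $w$ if $\ell_i(w)<0$. The support vectors are $Sv(S)=\{i\in S:\ell_i(w(S))\le0\}$, and $s=|Sv(\Omega)|$. We use two elementary facts:

$$Sv(S)\subset S'\subset S\ \Longrightarrow\ w(S')=w(S)\ \text{ and }\ Sv(S')=Sv(S),\tag{2}$$

$$w(S)\text{ has no violator outside }S\ \Longrightarrow\ w(S)=w(\Omega).\tag{3}$$

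The first holds because the convex functions $f_{S'}$ and $f_S$ agree near $w(S)$. The second holds because $f_\Omega\ge f_S$, with equality at $w(S)$. Together they show that all three architectures can stop only at the global optimum.

**Data model.** We assume $x_i=\xi_i+\sigma g_i$, where $\sigma>0$ and $g_i$ is standard normal and independent of $\xi_i$. The triples $(\xi_i,g_i,y_i)$ are independent and may have different distributions. The label $y_i$ may depend on $\xi_i$ and $g_i$ in any way. The only condition on the signal is

$$\mathbb E\exp(|\langle\xi_i,u\rangle|/R)\le e\quad\text{for all unit vectors }u.\tag{4}$$

Arbitrary fixed vectors of norm at most $R$ satisfy (4), which is the setting of [9]. So do samples from any isotropic log-concave distribution, with $R=O(1)$, although their norm is about $\sqrt d$.

For a failure probability $\delta\in(0,1)$ set

$$\rho=3+R/\sigma,\qquad \Lambda=\ln\big(nd\rho(1+C\sigma^2)/\delta\big).$$

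All $O(\cdot)$ constants are absolute. If the data are separable with margin at least $\gamma$, then $C=\gamma^{-2}$ gives the hard-margin SVM on every subset, since its multipliers sum to $\|w\|^2\le\gamma^{-2}$. The margin therefore also enters only through $\Lambda$.

Replacing $(x_i,w,C)$ by $(x_i/\sigma,\sigma w,C\sigma^2)$, we take $\sigma=1$ in the convergence proofs. Call a random vector $a\in\mathbb R^{d+1}$ *admissible* if:

- $a=\zeta+(g,0)$, with $g$ standard normal in $\mathbb R^d$ and independent of $\zeta$;
- $\mathbb E\exp(|\langle a,u\rangle|/\rho)\le e$ for all unit vectors $u$.

A standard normal variable satisfies the last bound with scale 2, and scales add under sums by convexity of the exponential. Hence both $(x_i,1)$ and $(x_i,-1)$ are admissible. The inequalities of Markov and Jensen give, for unit $u$,

$$\Pr\big(|\langle a,u\rangle|>\rho z\big)\le e^{1-z},\qquad \mathbb E|\langle a,u\rangle|\le\rho.\tag{5}$$

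### 2.2 Formal proof of fast convergence

We will show that a weighted average of the iterates nearly satisfies each constraint over the period in which that constraint was ignored. Two results prepare the choice of the weights. The first shows that a Gaussian vector is unlikely to be nearly orthogonal to all members of a suitably scaled sequence.

**Theorem 1:** Let $\kappa>0$ and $0<\theta\le1/4$. Suppose that each of the vectors $u_1,\dots,u_L$ lies on the boundary of the corresponding set

$$Z_t=\Big\{r+\sum_{k<t}c_ku_k:\ \|r\|\le\kappa,\ |c_k|\le\theta\Big\}.\tag{6}$$

Put $h(z)=(\theta/\kappa)\sum_{k\le L}|\langle z,u_k\rangle|$. If $z$ is normal with identity covariance and any mean, then $\mathbb E\,e^{-h(z)}\le e^{-\theta L/6}$.

Proof: Let $h_t(z)=(\theta/\kappa)\sum_{k<t}|\langle z,u_k\rangle|$. The support function of $Z_t$ is $p\mapsto\kappa(\|p\|+h_t(p))$. A supporting hyperplane at $u_t$ therefore gives a vector $p$ with

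$$\|p\|+h_t(p)=1,\qquad\langle p,u_t\rangle=\kappa.$$

Let $\nu$ be the probability density proportional to the normal density times $e^{-h_t}$. Since $h_t$ is a seminorm,

$$\nu(z+p)\,\nu(z-p)\ge\nu(z)^2e^{-\|p\|^2-2h_t(p)}\ge e^{-2}\nu(z)^2.$$

Hence $\nu(z+p)+\nu(z-p)\ge(2/e)\nu(z)$. Integrate this over the slab $A=\{z:|\langle z,u_t\rangle|<\kappa/2\}$. The sets $A$, $A+p$ and $A-p$ are disjoint, so $1-\nu(A)\ge(2/e)\nu(A)$, which gives $1-\nu(A)\ge0.42$. It follows that

$$\frac{\mathbb E\,e^{-h_{t+1}}}{\mathbb E\,e^{-h_t}}=\mathbb E_\nu\, e^{-(\theta/\kappa)|\langle z,u_t\rangle|}\le1-0.42(1-e^{-\theta/2})\le e^{-\theta/6}.$$

Multiply these inequalities over $t=1,\dots,L$. ∎

The next result scales any sequence so that no term is large compared with the sum of its predecessors. Measuring each vector against the earlier ones is in the spirit of online leverage scores [14].

**Theorem 2:** Let $K\ge1$, $M\ge2$, $e^M\ge4K\rho$ and $T=\lceil500K\rho M^2\rceil$. There is a rule that assigns weights $\lambda_t>0$ to any sequence of nonzero vectors $v_t\in\mathbb R^{d+1}$, with $\lambda_t$ depending only on $v_1,\dots,v_t$, such that:

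i) The first index $\tau$ with $\sum_{t\le\tau}\lambda_t\|v_t\|\ge e^M$ is at most $T$.

ii) For each fixed sequence and each admissible $a$, with probability at least $1-3Te^{-M}$,

$$\lambda_t|\langle a,v_t\rangle|\le\frac{1+N_{t-1}}{2K}\quad\text{for all }t\le\tau,\qquad\text{where }N_t=\sum_{k\le t}\lambda_k|\langle a,v_k\rangle|.\tag{7}$$

Proof: Set $\theta=1/(4K)$ and divide time into phases $j=0,1,\dots$ of length $L=\lceil96K\rho M\rceil$. In phase $j$, form the set $Z_t$ of (6) with radius $\kappa_j=2^j\theta/(\rho M)$, using only the earlier vectors $u_k$ of the same phase. Let $\lambda_t$ be the largest number for which $u_t=\lambda_tv_t$ belongs to $Z_t$. Then $u_t$ lies on the boundary of $Z_t$, and $\|u_t\|\ge\kappa_j$.

For $J=\lceil4.4M\rceil\le5M$ we have $\kappa_J\ge e^{3M}/(4K\rho M)\ge e^M$. Hence $\tau\le JL+1\le T$, which proves i).

Consider a phase $j$ that ends before $\tau$, and let $h$ be its function from Theorem 1. The vectors of this phase have total length less than $e^M$, so $h$ has Lipschitz constant at most $H=\rho Me^M$.

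Add an independent standard normal variable $g'$ to the last coordinate of $a$. Theorem 1 applies to the resulting vector, conditionally on $\zeta$. The event $|g'|\le1/H$ has probability at least $0.48/H$, and on it $h$ changes by at most 1. Therefore

$$\mathbb E\,e^{-h(a)}\le6He^{-\theta L/6}.$$

Since $\theta L/12\ge2\rho M$ and $\rho\ge3$, Markov's inequality gives

$$\Pr\big(h(a)<\theta L/12\big)\le6\rho M\,e^{M-2\rho M}\le e^{-2M}.$$

Outside this event, phase $j$ adds at least $\kappa_jL/12\ge2^{j+1}$ to $N$. Thus, except with probability $Je^{-2M}$, every $t\le\tau$ satisfies $2^j\le1+N_{t-1}$, where $j$ is the phase of $t$.

Finally write $u_t=r_t+\sum_kc_ku_k$ as in (6). The vector $r_t$ does not depend on $a$. By (5), except with probability $Te^{1-M}$, we have $|\langle a,r_t\rangle|\le\kappa_j\rho M=2^j\theta$ for all $t\le\tau$. Then

$$|\langle a,u_t\rangle|\le\theta(2^j+N_{t-1})\le2\theta(1+N_{t-1}),$$

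which is (7). The two failure probabilities add up to at most $3Te^{-M}$. ∎

**Definition 1.** A *run with memory* is a random sequence of sets $S_t\subset\Omega$ and vectors $w_t$, together with entry times $t_i\in\{0,1,\dots,\infty\}$, such that for every $i$:

i) Some sequence $(w_t^{(i)})_{t\ge1}$, independent of $(\xi_i,g_i)$, agrees with $(w_t)$ for $t\le t_i$.

ii) $i\in S_t$ for all $t>t_i$.

The *delay* of the run is the maximum over $i$ of the number of times $t\le t_i$ at which $\ell_i(w_t)<0$.

**Theorem 3:** Consider a run with memory that satisfies $\|(w_t,1)\|\le V$. Fix $K\ge1$ and $\varepsilon\in(0,1)$, and put

$$M=2\ln\frac{10^4nK\rho V}{\varepsilon\delta},\qquad T=\lceil500K\rho M^2\rceil.$$

Except on an event of probability $\delta$, if the delay is at most $K$, there is a probability vector $\pi$ supported on $\{1,\dots,T\}$ with

$$\sum_{t\le t_i}\pi_t\,\ell_i(w_t)\ge-\varepsilon\quad\text{for every }i.\tag{8}$$

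Proof: Apply the rule of Theorem 2 to $v_t=(w_t,1)$. Let $\pi$ be proportional to $\lambda$ on $\{1,\dots,\tau\}$ and zero afterwards. The normalizing sum is at least $e^M/V\ge1/\varepsilon$.

For each $i$, condition on the sequence $(w_t^{(i)},1)$ and apply Theorem 2 ii) to it, with $a=(x_i,1)$ and with $a=(x_i,-1)$. Since $M^2\le3e^{M/2}$, the total failure probability is at most $6nTe^{-M}\le\delta$.

Up to time $t'=\min(t_i,\tau)$ this sequence and its weights coincide with the actual ones, and its stopping index is at least $t'$. Moreover $|\ell_i(w)|=|\langle(x_i,-y_i),(w,1)\rangle|$. Put $N=\sum_{t\le t'}\lambda_t|\ell_i(w_t)|$. By (7), each term of this sum is at most $(1+N)/(2K)$. At most $K$ of the values $\ell_i(w_t)$ involved are negative, so

$$\sum_{t\le t'}\lambda_t\ell_i(w_t)\ge N-2K\cdot\frac{1+N}{2K}=-1.$$

Dividing by the normalizing sum gives (8). ∎

We now pass from averages to the exact solution. The second half of the argument is an isolation bound of the kind used in [15].

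**Theorem 4:** Consider a run with memory in which $w_t=w(S_t)$, and fix $K\ge1$. Except on an event of probability $2\delta$, if the delay is at most $K$, then $Sv(\Omega)\subset S_t$ for some $t=O\big(K\rho(\Lambda+\ln K)^2\big)$.

Proof: Since $f_S(0)\le Cn$, we can take $V=\sqrt{1+2Cn}$. Apply Theorem 3 with

$$\varepsilon=\frac{\eta^2}{9n(1+CX^2)},\qquad\text{where }\ \eta=\Big(\frac{\delta}{4n\rho}\Big)^2,\quad X=\frac{2nd\rho}{\delta}.$$

Then $M=O(\Lambda+\ln K)$. For $\bar w=\sum_t\pi_tw_t$, inequality (8) gives

$$(-\ell_i(\bar w))_+\le\varepsilon+\sum_{t>t_i}\pi_t(-\ell_i(w_t))_+ .$$

Every term in the last sum has $i\in S_t$. By convexity of the squared norm,

$$W(\Omega)\le f_\Omega(\bar w)\le\sum_t\pi_tW(S_t)+Cn\varepsilon.$$

Thus some $t\le T$ has $W(S_t)\ge W(\Omega)-Cn\varepsilon$. It remains to show that omitting any support vector costs more than $Cn\varepsilon$.

Fix $i$ and let $w'=w(\Omega\setminus\{i\})$, which is independent of $(\xi_i,g_i)$. The event $|\ell_i(w')|\le\eta$ requires $\langle x_i,w'\rangle$ to be within $\eta$ of $1$ or $-1$.

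- If $\|w'\|\ge\sqrt\eta$, the bound on the normal density shows that this has probability at most $2\sqrt\eta$.
- If $\|w'\|<\sqrt\eta$, it requires $|\langle x_i,w'\rangle|\ge1/2$, which has probability at most $2\rho\sqrt\eta$ by (5).

Also $\mathbb E\|x_i\|\le d\rho$. Hence, except with probability $\delta$, every $i$ has $|\ell_i(w')|>\eta$ and $\|x_i\|\le X$.

Now let $i\in Sv(\Omega)$. If $\ell_i(w')>0$, then $w'=w(\Omega)$ by (3), contradicting $i\in Sv(\Omega)$. So $\ell_i(w')<-\eta$. Strong convexity of $f_{\Omega\setminus\{i\}}$ gives

$$W(\Omega)-W(\Omega\setminus\{i\})\ge\min_{r\ge0}\Big[\frac{r^2}2+C(\eta-Xr)_+\Big]\ge\min\Big(\frac{\eta^2}{8X^2},\frac{C\eta}2\Big)>Cn\varepsilon.$$

Since $W$ is monotone, $i$ must belong to $S_t$. ∎

### 2.3 Interpretation of the averaging argument

Slow convergence requires vectors that satisfy many successive solutions and then violate one. Such a vector has not influenced those solutions, so its noise is independent of them. As the solutions move, its margin fluctuates by about $\sigma$ times the distance moved. To have remained satisfied throughout, it must usually have had room to spare.

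Its eventual violation is at most about $R$ times the distance moved. The spare room of roughly $R/\sigma$ earlier passes therefore pays for it, and an average of the iterates satisfies the constraint. But the iterates solve relaxations, so an average that respects the omitted constraints certifies that the relaxations are already tight. The weights of Theorem 2 make this reasoning valid when the steps have very different lengths or are nearly linearly dependent.

## 3 Distributed Optimization

We now verify Definition 1 for the three architectures. For the analysis, each update rule is continued after it stops.

**Theorem 5:** In the data model of section 2.1, each architecture stops at the exact minimizer of $f_\Omega$, with probability at least $1-\delta$, within the following number of passes:

| Architecture | Passes |
|---|---|
| I. Direct feedback | $O(\rho\Lambda^2)$ |
| II. Thinned feedback | $O(\rho\Lambda^2\log n)$ |
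| III. SVM filters on $m$ machines | $O(m\rho\Lambda^3)$ |

Proof: In every case, let $w_t^{(i)}$ be the iterates obtained after deleting vector $i$, with the random choices for all other vectors unchanged. This sequence is independent of example $i$.

For I and II, let $t_i$ be the last time with $i\notin S_t$, and put $t_i=0$ if $i\in S_1$. The two runs agree until $t_i$. The delay is at most 1 for I and at most $\lceil\log_2n\rceil$ for II. Theorem 4 gives a set $S_t\supset Sv(\Omega)$. By (2) its solution is $w(\Omega)$, which has no violator outside $S_t$.

For III, follow the first machine: $S_t=P_t\cup D_{t,1}$ and $w_t=w(S_t)$. Let $p$ be the first pass in which $i$ is a support vector on its machine, with $p=\infty$ if there is none. By (2), deleting $i$ changes no solution and no feedback set before pass $p$. Put $t_i=p-1$ if $i$ is on the first machine in pass $p$, and $t_i=p$ otherwise. Both conditions of Definition 1 then hold.

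If $i$ violates $w_t$ at a time $t\le t_i$, it cannot be on the first machine. Otherwise it would be a support vector there, giving $t_i<t$. The times at which $i$ violates $w_t^{(i)}$ are independent of the assignments of $i$. So the probability of more than $K$ violations up to $t_i$ is at most $(1-1/m)^K$. With $K=\lceil m\ln(n/\delta)\rceil$, the delay is at most $K$ except with probability $\delta$.

Theorem 4 and (2) now give a pass $t$ with $Sv(\Omega)\subset P_{t+1}$. In the next pass every machine returns $Sv(\Omega)$, and the process stops. Replacing $\delta$ by $\delta/3$ completes the proof. ∎

### 3.1 Size of the subproblems

A bound on the passes is useful only if the feedback set stays small. Architecture II guarantees this. The proof is a sample compression argument [16], applied to Clarkson's doubling rule.

**Theorem 6:** In the data model of section 2.1, with probability at least $1-\delta$, architecture II never trains on more than $O(\rho(s+d)\Lambda^4)$ vectors.

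Proof: We first bound the number of support vectors of any subset $S$. Almost surely, at most $d$ vectors have $\ell_i(w)=0$ for any one $w$. Let $\alpha$ be an optimal dual solution for $S$. Positive multipliers occur only at margin at most 1, so $\|w(S)\|^2\le\sum\alpha_i$. Therefore

$$\tfrac12\sum\alpha_i\le\sum\alpha_i-\tfrac12\|w(S)\|^2=W(S)\le W(\Omega)\le Cs.$$

Every violator inside $S$ has $\alpha_i=C$. Hence $|Sv(S)|\le2s+d$.

Now condition on the data and list the trials in the order in which they are made. For a fixed set $A$, consider the process that equals the exponential of the total success probability of the trials made so far on $A$, and drops to zero at the first success in $A$. It is a nonnegative supermartingale, because $(1-p)e^p\le1$. It therefore reaches $e^z$ with probability at most $e^{-z}$.

Apply this to every $B\subset\Omega$, with

$$A(B)=\{i\notin B:\ell_i(w(B))<0\},\qquad z_B=|B|\ln(2n)+\ln(2/\delta).$$

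The failure probabilities sum to at most $(\delta/2)(1+1/(2n))^n\le\delta$.

For $B=Sv(S_t)$, the set $A(B)$ consists exactly of the violators outside $S_t$. All their past trials have failed, so the probabilities of those trials sum to at most $z_B$. Each new trial has at most twice the probability of the preceding one. The conditional expected number $\mu$ of admissions in pass $t$ is thus at most $2z_B=O((s+d)\Lambda)$.

A sum of independent Bernoulli variables with mean $\mu$ exceeds $2\mu+y$ with probability at most $e^{-y}$. Take $y=\ln((T+1)/\delta)$, where $T=O(\rho\Lambda^3)$ is the bound of Theorem 5. Sum over the $T$ passes and the initial trials, for which $\mu=1$. Dividing $\delta$ by a constant gives the claim. ∎

### 3.2 Linear programs

Theorem 3 makes no use of the objective function, so it also applies to linear programming. Let $Q\subset\mathbb R^d$ be a fixed nonempty compact convex set on which $\|(w,1)\|\le V$. Consider

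$$\min_{w\in Q}\ \langle c,w\rangle\quad\text{subject to}\quad\ell_i(w)=\langle a_i,(w,1)\rangle\ge0,\quad i\in\Omega.\tag{9}$$

The rows $a_i=\xi_i+\sigma g_i\in\mathbb R^{d+1}$ follow the data model of section 2.1. The objective is $c=c_0+\sigma g_0$, where $c_0$ is fixed, $\|c_0\|\le R$, and $g_0$ is an independent standard normal vector. Architectures I and II now solve the program restricted to $S_t$, and also stop if it is infeasible. Put $\Lambda'=\ln(nd\rho V/\delta)$.

**Theorem 7:** With probability at least $1-\delta$, architecture I solves (9) exactly, or proves it infeasible, in $O(\rho\Lambda'^2)$ passes. With the same probability, architecture II does so in $O(\rho\Lambda'^2\log n)$ passes, using subproblems with $O(\rho d\Lambda'^4)$ constraints besides $Q$.

Proof: Scale so that $\sigma=1$. For a nonempty compact set $Q'\subset Q$, the function $\psi(c)=\min_{w\in Q'}\langle c,w\rangle$ is concave, and hence differentiable almost everywhere. So, almost surely, every feasible subproblem has a unique solution. We keep the notation $w(S)$, $W(S)$ and $Sv(S)$, and (2) and (3) remain valid.

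We need a bound on the set of points of $Q'$ whose value is within $\Delta$ of the optimum. Let $w,w'$ be two such points, let $b=\sqrt\Delta$, and let $e_k$ be a coordinate vector. Evaluating the objectives $c\pm be_k$ at these points gives

$$b\,|w_k-w'_k|\le2\Delta+G_k,\qquad G_k=2\psi(c)-\psi(c+be_k)-\psi(c-be_k)\ge0.$$

The slope of $\psi$ along coordinate $k$ falls by at most $2V$ in total, so $\int G_k\,dc_k\le2Vb^2$. The normal density is below $1/2$, so $\mathbb E\,G_k\le Vb^2$ when $Q'$ is independent of $c$. The near-optimal set therefore has expected diameter at most $3dV\sqrt\Delta$.

Put $X=(n+1)(d+1)\rho/\delta$, $\eta=\delta/n$, $\beta=\delta/\sqrt n$ and $\Delta=2VX\varepsilon/\beta$. Choose $\varepsilon<\beta$ so that $3ndVX\sqrt\Delta/\eta\le\delta$. This is possible with $\ln(1/\varepsilon)=O(\Lambda')$. Each of the following statements fails with probability at most $\delta$:

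- (a) All $\|a_i\|$ and $\|c\|$ are at most $X$.
- (b) The number $\phi=\max_{w\in Q}\min_i\ell_i(w)$ satisfies $|\phi|>\beta$.
- (c) Whenever $\Omega\setminus\{i\}$ is feasible, $|\ell_i(w(\Omega\setminus\{i\}))|>\eta$.
- (d) Whenever $\Omega\setminus\{i\}$ is feasible, its $\Delta$-optimal set has diameter less than $\eta/X$.

Statements (a) and (d) follow from Markov's inequality, and (c) from the noise in the last coordinate of $a_i$. For (b), the average of the noise in the $n$ last coordinates is normal with variance $1/n$. It is independent of the deviations from that average, and it enters $\phi$ additively.

After an infeasible subproblem, continue any run with a fixed point of $Q$. The rows $a_i$ are admissible, so Theorem 3 holds with $a_i$ in place of $(x_i,\pm1)$. The entry times and delays are those of Theorem 5.

Suppose that $S_T$ is feasible. Then $\bar w=\sum\pi_tw_t\in Q$ satisfies $\ell_i(\bar w)\ge-\varepsilon$ for all $i$, and $\langle c,\bar w\rangle\le W(S_T)$. By (b), $\phi>\beta$. Mixing $\bar w$ with a point attaining $\phi$, the latter with weight $\varepsilon/\beta$, gives a feasible point. Hence $W(\Omega)\le W(S_T)+\Delta$.

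Let $i\in Sv(\Omega)$ and $w'=w(\Omega\setminus\{i\})$. As in Theorem 4, (c) forces $\ell_i(w')<-\eta$, so $\|w(\Omega)-w'\|>\eta/X$. By (d), $W(\Omega)-W(\Omega\setminus\{i\})>\Delta$, and therefore $i\in S_T$. The process has thus stopped by pass $T$.

Almost surely at most $d$ constraints are tight at any point, so the proof of Theorem 6 gives the size bound. Finally divide $\delta$ by a constant. ∎

## 4 Lower bounds

Some noise is necessary for the SVM. Take $\sigma=0$, coordinates $0,\dots,k$ with $k\ge2$, the penalty $C=4k^4$, and the following vectors $z_j=y_jx_j$, all of norm at most 2:

$$z_0=\frac{e_0}{2k^2},\qquad z_1=\frac{e_1}k,\qquad z_j=\frac{e_0}{k^2}+e_j-e_{j-1}\quad(2\le j\le k).$$

The solution on $\{0,\dots,t\}$ has coordinates $w_0=2k^2$, $w_j=k-j+1$ for $1\le j\le t$, and $w_j=0$ beyond. Indeed, all constraints of the subset are tight, and $w=\sum\alpha_jz_j$ for

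$$\alpha_j=\sum_{l=j}^tw_l\ \ (2\le j\le t),\qquad\alpha_1=k\sum_{l=1}^tw_l,\qquad\alpha_0=4k^4-2\sum_{j=2}^t\alpha_j,$$

which all lie in $[0,C]$. For $t<k$ the only violator is $t+1$. Starting from $\{0,1\}$, architecture I therefore takes $k=d-1$ passes.

For linear programs we can determine the dependence on the noise.

**Theorem 8:** Let $d\ge3$ and $R/\sigma>4d\sqrt{2\ln(2d(d+1)/\delta)}$. There is an instance of (9) with $n=d$ and $V=\sqrt2$ on which, with probability at least $1-\delta$, architectures I and II take more than $d/3-|S_1|$ passes.

Proof: Let $Q=\{w\ge0:\sum_iw_i=1\}$ and $\xi_i=(R/2)(-e_i,2/d)$. With probability at least $1-\delta$, all entries of $g_1,\dots,g_d$ are at most $\sqrt{2\ln(2d(d+1)/\delta)}$ in absolute value. The noise then changes each $\ell_i$ by less than $R/(2d)$ everywhere on $Q$, so

$$\ell_i(w)\le0\ \Rightarrow\ w_i>1/d,\qquad\ell_i(w)\ge0\ \Rightarrow\ w_i<3/d.$$

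In particular the center of $Q$ is feasible.

The solution on $S_t$ is almost surely unique, and hence a vertex. If it has $k$ nonzero coordinates, at least $k-1$ constraints of $S_t$ are tight. Each of them belongs to a different nonzero coordinate. So at most one nonzero coordinate has its index outside $S_t$, and there is at most one violator. This gives $|S_t|\le|S_1|+t-1$.

In the final pass all coordinates are below $3/d$. Thus $k>d/3$ and $|S_t|>d/3-1$, which proves the claim. ∎

Take $S_1=\emptyset$ in architecture I, and note that $\mathbb E|S_1|=1$ in architecture II. Choosing the largest $d$ allowed by Theorem 8 gives $\Omega(\rho/\sqrt{\log\rho})$ passes with constant probability. The example embeds in any higher dimension by fixing the other coordinates of $Q$ at zero. Together with Theorem 7 and Clarkson's $O(d)$ bound, this shows that the smoothed number of rounds of direct feedback for linear programs is $\min(d,\,1+R/\sigma)$, up to logarithmic factors.

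For the SVM we have not shown that the linear dependence on $R/\sigma$ is necessary. It also remains open whether memory can be dispensed with. Once a vector has influenced the solution and is then discarded, the independence required by Definition 1 is lost.
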